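\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,xspace,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\erb}{\texttt{ERB}\xspace}
\newcommand{\erl}{\texttt{ERL}\xspace}
\newcommand{\robust}{\texttt{Robust}\xspace}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{The Price of Expert Robustification for\\ Online Optimization with Memory Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
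\maketitle

\begin{abstract}
A machine learning (ML) based online optimizer can be made safe by requiring that, on every input, it pay at most $\lambda$ times the cost of an expert algorithm plus $B$. How much average performance must be given up for this guarantee? We determine the answer to first order as the slack $\sigma=\max\{B,\lambda-1\}$ tends to zero. For stationary ergodic inputs and multi-step memory costs, the optimal loss over $T$ steps is $\Delta\cdot\min\{T,\ln(1/\sigma)/\Gamma\}$. Here $\Delta$ is the per-step advantage of the best online policy over the expert, and $\Gamma$ is the relative entropy rate from the input law to the laws under which the expert is optimal. The lower bound holds for all algorithms, including those that know the input law. A new algorithm, expert-robustified betting (\erb), attains it without knowing the law. For uniformly ergodic Markov inputs, the error in the formula is $o(\ln(1/\sigma))$ uniformly in $T$. Finally, we compute $\Gamma$ for energy scheduling, and prove that robustification by projection loses polynomially in $1/\sigma$ there, however its Lipschitz ML model is trained.
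\end{abstract}

\section{Introduction}

In online optimization with memory costs, an agent answers a stream of inputs. It pays both for the quality of each action and for the way its actions change over time. Generator scheduling, server provisioning and motion planning are standard examples. Expert algorithms for these problems have worst-case guarantees, while ML policies tend to do better on typical inputs.

Li, Yang and Ren \cite{erl} combine the two by minimizing the \emph{average} cost subject to a \emph{worst-case} constraint: on every input, the agent may pay at most $\lambda$ times the expert's cost plus $B$. Their algorithm, \erl, projects each ML action onto a safe set and trains the ML model through the projection. They prove that the constraint holds, and they study the average cost by experiments.

This leaves open the value of the optimization problem that motivates the approach. What is the best average cost that a robust algorithm can have? Which property of the data and the expert determines it? Can a well-trained projection reach it?

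In this paper, we answer these questions for tight guarantees, that is, when $\sigma=\max\{B,\lambda-1\}$ is small. The main idea is that \emph{a robust algorithm must statistically refute the expert before it can leave it}. If the inputs came from a law under which the expert is optimal, an algorithm that risks only about $\sigma$ could gain a constant only with probability about $\sigma$. A constant gain is therefore evidence against all such laws at once. This evidence has to come from the instance being solved, so training data cannot supply it. It accumulates at an optimal rate $\Gamma$, and the agent forgoes $\Delta$ per step while it waits. We prove that the resulting price,
\[
\frac{\Delta}{\Gamma}\,\ln\frac1\sigma ,
\]
is both unavoidable and achievable, including its constant (Theorem~\ref{thm:main}). The result covers multi-step memory, continuous action sets and finite metrical task systems. Our algorithm is deterministic for convex problems and randomized otherwise.

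We then turn to the energy scheduling problem of \cite{erl}. There $\Gamma$ depends only on how well one can predict a reversal in the direction of demand (Theorem~\ref{thm:energy}). We also show that \erl loses $\sigma^{-\Omega(1)}$ for every model with a bounded Lipschitz constant (Theorem~\ref{thm:erl}). Its loss is thus exponentially larger than necessary, and end-to-end training does not close the gap.

\section{Related Works}

ML-augmented algorithms for problems with switching costs are usually judged by worst-case ratios against the advice and against a robust benchmark \cite{antoniadis,rutten,christianson}. Successors of \erl give upper bounds on the average loss of particular projections \cite{rcl,acrl}. To our knowledge, the optimal average cost over all robust algorithms has not been determined. Minimizing average risk under a worst-case constraint goes back to Hodges and Lehmann \cite{hodges}. In conservative bandits the baseline constraint has a price inversely proportional to the slack \cite{wu}, which arises from exploring unknown rewards. Our lower bound applies when all costs and probabilities are known.

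In online learning, one can have very small regret to a baseline together with sublinear regret to other algorithms \cite{evendar,kapralov}. The closest earlier result is that of Daniely and Mansour \cite{daniely}, who extend this to switching costs. In our terms their method gives a loss of $O(\sqrt{T\ln(T/B)})$, so it already shows that slack $e^{-o(T)}$ suffices for a sublinear loss. We give the converse and the exact constant for each input law, and we remove the dependence on $T$ for uniformly ergodic Markov inputs. The last stage of \erb is a variant of their potential method.

Our other tools come from gambling and testing. Treating a regret budget as wealth is the idea of coin betting \cite{orabona}. Log-optimal growth is due to Kelly \cite{kelly}, and its ergodic and universal forms to Algoet and Cover \cite{algoetcover,algoet}. The duality between log-wealth and minimum relative entropy is central to the theory of e-values \cite{grunwald,larsson}. Recent work gives optimal growth rates and a strong converse for composite null hypotheses \cite{ram,degenne}. In that literature the null is given and every fair bet is available. Here the only bets are sequences of actions coupled by memory costs. We identify the null they test, show that they attain the optimal rate, and convert the rate into average cost.

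\section{Formulation}

We use the multi-step memory model of \cite{erl}, on a compact metric action space $(\X,\rho)$. At step $t$ the agent sees an input $z_t$ from a compact metric space $\Z$, chooses $x_t\in\X$, and pays
\[
f(x_t,z_t)+d(x_t,x_{t-1},\dots,x_{t-q}).
\]
The hitting cost $f\ge0$ is continuous. The memory cost $d\geq 0$ is Lipschitz in each of its $q+1$ arguments, with constants summing to $\ell$. For the cost $\|x_t-\sum_iC_ix_{t-i}\|$ of \cite{erl}, we have $\ell=1+\sum_i\|C_i\|$. Let $M>0$ bound the cost of one step, and put $K=qM$.

The expert plays $\pi(z_t)$, where $\pi:\Z\to\X$ is continuous. The expert \robust of \cite{zhang,erl}, which plays the unique minimizer of the hitting cost, has this form. Any other expert can be treated as a black box by recording its action in the input. An instance of length $t\geq0$ is a sequence $z_{1-q:t}$, and the initial actions are $x_s=\pi(z_s)$ for $s\le0$.

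\begin{assumption}[\bf Pinning inputs]\label{as:pin}
For every $z\in\Z$ there is $\hat z\in\Z$ with $\pi(\hat z)=\pi(z)$ and
$f(x,\hat z)-f(\pi(z),\hat z)\ge\ell\,\rho(x,\pi(z))$ for all $x\in\X$.
\end{assumption}

Thus an adversary can force the agent back to the expert, which is the event for which \erl holds its reservation cost. For \robust, it suffices that the polyhedral costs $\ell\|x-v\|$ be legal inputs. They need not occur in typical data.

Algorithms are measurable and may be randomized. We write $\cost_t(A)$ for the cost of the first $t$ steps, averaged over the coins of $A$, and set
\[
\gain_t(A)=\cost_t(\pi)-\cost_t(A).
\]
Both are functions of the instance. If $\X\subset\mathbb R^k$, $f(\cdot,z)$ and $d$ are convex, then playing the mean action is deterministic and costs no more on any instance, by Jensen's inequality (cf.\ \cite{bansal}). In that case all our guarantees are deterministic.

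\begin{definition}[\bf Robustness]
For $\lambda\ge1$ and $B\ge0$, an algorithm $A$ is $(\lambda,B)$-robust if $\cost_t(A)\le\lambda\,\cost_t(\pi)+B$ on every instance of every length $t$. We write $\sigma=\max\{B,\lambda-1\}$ and $L=\ln(1/\sigma)$.
\end{definition}

Typical inputs follow a stationary ergodic law $P$ for $(z_t)_{t\in\mathbb Z}$, with expectation $\E$. Let $P_n$ be the law of $z_{1-q:n}$.

\begin{definition}[\bf Price of robustness]
Let $V_T$ be the infimum of $\E\,\cost_T(A)$ over all online algorithms, and let $\loss_T(A)=\E\,\cost_T(A)-V_T$. Then $\price_T(\lambda,B)$ is the infimum of $\loss_T(A)$ over all $(\lambda,B)$-robust algorithms, which may depend on $P$ and $T$.
\end{definition}

\textbf{Splicing.} Suppose that the agent simulates several algorithms and copies one of them at each step. A change of algorithm affects at most $q$ memory costs, so it adds at most $K$ to the total. Let $\Delta_n=\sup_A\E\,\gain_n(A)$. Splicing and stationarity give $\Delta_{n+m}\ge\Delta_n+\Delta_m-K$. By Fekete's lemma,
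\begin{equation}\label{eq:delta}
\Delta=\lim_{n}\Delta_n/n\ \text{ exists, and }\ \Delta_n\le\Delta n+K.
\end{equation}
Replacing the first $n$ actions of $A$ by those of a nearly optimal $n$-step algorithm also gives
\begin{equation}\label{eq:splice}
\loss_T(A)\ge\loss_n(A)-K\qquad(n\le T).
\end{equation}

\section{\erb: Expert-Robustified Betting}

\subsection{The Price of Robustness}

Let $\Q$ be the set of laws of a random instance, of random but bounded length, under which no online algorithm has a smaller expected cost than the expert. For $Q\in\Q$, let $Q_n$ be the sub-probability law of $z_{1-q:n}$ on the event that the length is at least $n$. Define
\begin{equation}\label{eq:gamma}
D_n=\inf_{Q\in\Q}\KL(P_n\|Q_n),\qquad \Gamma=\lim_{n\to\infty}\frac{D_n}{n},
\end{equation}
where $\KL(P_n\|Q_n)=\E\ln(dP_n/dQ_n)$, or $\infty$ if $P_n\not\ll Q_n$. Proposition~\ref{prop:dual} shows that the limit exists in $[0,\infty]$. We use the conventions $L/0=\infty$ and $L/\infty=0$.

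\begin{theorem}\label{thm:main}
Let $P$ be stationary and ergodic. In the following, $o(1)$ tends to zero as $\sigma\to0$, uniformly in $T$.
\begin{enumerate}
\item[(i)] For all $T$,
\[
\price_T(\lambda,B)\ge\Delta\min\{T,L/\Gamma\}-o(1)\,L .
\]
\item[(ii)] There is a $(\lambda,B)$-robust algorithm $A$, depending on neither $P$ nor $T$, with
\[
\loss_T(A)\le\Delta\min\{T,L/\Gamma\}+o(1)\,(T+L).
\]
\item[(iii)] If $P$ is a uniformly ergodic Markov chain, then
\[
\price_T(\lambda,B)=\Delta\min\{T,L/\Gamma\}+o(1)\,L .
\]
\end{enumerate}
\end{theorem}

Uniform ergodicity means that, for some $m$ and $\varrho<1$, any two $m$-step transition laws are within total variation distance $\varrho$. It includes all i.i.d.\ inputs. Part (i) is proved in Appendix~\ref{app:lower}, and parts (ii) and (iii) in Appendix~\ref{app:upper}. Parts (i) and (ii) give the limiting tradeoff between average cost and robustness.

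\begin{corollary}
If $\sigma=e^{-rT}$ for a fixed $r>0$, then
\[
\lim_{T\to\infty}\price_T(\lambda,B)/T=\Delta\min\{1,r/\Gamma\}.
\]
\end{corollary}

The optimal cost per step therefore moves linearly in $r$ from that of the best online policy to that of the expert, which it reaches at $r=\Gamma$. At the other end, the price is nonincreasing in $\lambda$ and $B$. So under (iii), any fixed $\lambda>1$ or $B>0$ has a \emph{total} price that stays bounded as $T\to\infty$.

\subsection{Robust Algorithms as Bets}

\begin{definition}[\bf Bet]
An $n$-bet is a pair $(A,b)$ with $b>0$, where $A$ follows the expert at all steps after $n-q$, and $\gain_t(A)\ge-b$ on all instances of length $t\le n$. Its return is $R=1+\gain_n(A)/b\geq 0$.
\end{definition}

The gain of a bet does not change after step $n$. To \emph{stake} $w\le b$ is to run $A$ with probability $w/b$ and otherwise follow the expert. This never loses more than $w$, and it finally gains $w(R-1)$. A copy of a bet can be started after any step $k$ at which the last $q$ actions are the expert's. We denote the return of that copy by $R^{(k)}$. Let $\gamma_n$ be the supremum of $\E\ln R$ over all $n$-bets.

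\begin{proposition}\label{prop:dual}
We have $\gamma_n\le D_n\le\gamma_{n+q}$ and $\Gamma=\sup_n\gamma_n/n$. Moreover, $\Gamma>0$ if and only if $\Delta>0$. There is a countable \emph{library} of bets, each with return bounded away from zero, such that for every $P$,
\[
\sup\frac{\E\ln R}{n}=\Gamma\quad\text{and}\quad\sup\frac{\E\,\gain_n(A)}{n}\ge\Delta .
\]
The suprema range over library bets, with $n$ the length of the bet.
\end{proposition}

The proof is in Appendix~\ref{app:dual}.

\subsection{Robustification by Betting}

\erb compounds its slack at rate $\Gamma$, and then uses the proceeds to hand control to an ML policy $H$. It is described in Algorithm~\ref{alg:erb}. We assume $L\ge2$, decreasing $\lambda$ and $B$ if necessary.

An \emph{account} $j$ consists of a library bet $(A_j,b_j)$ of length $n_j$ and an offset $i_j\in\{0,\dots,n_j-1\}$. Enumerate all accounts so that $b_1\ge1$. Let $J$ be the largest integer with $J\le L\min\{1,b_1,\dots,b_J\}$. Then $J\to\infty$ as $L\to\infty$. For the handover, put
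\begin{gather*}
\delta=\frac M{\sqrt L},\qquad \eta=\frac{\delta}{4M(2M+K)},\\
\bar\theta=\min\Big\{1,\frac1{L(K+1/\eta)}\Big\},\qquad\phi(u)=\min\{1,\bar\theta e^{\eta u}\}.
\end{gather*}
Thus $\phi(u)=1$ for $u\ge u^*=\eta^{-1}\ln(1/\bar\theta)=O(\sqrt L\ln L)$. The policy $H$ is simulated on its own from step $1$, and $g_t=\gain_t(H)-\gain_{t-1}(H)$.

\begin{algorithm}[t]
\caption{Expert-Robustified Betting (\erb)}\label{alg:erb}
\begin{algorithmic}[1]
\STATE \textbf{Wait.} Follow the expert up to the first $\tau_1\ge0$ with $B+(\lambda-1)\cost_{\tau_1}(\pi)\ge\sigma$.
\STATE \textbf{Compound.} Give each account $j\le J$ the balance $w_j=\sigma$. After each step $t\ge\tau_1$ with $t\equiv i_j\pmod{n_j}$, account $j$ stakes $w_j$ on a copy of its bet. When the copy ends, $w_j$ is multiplied by its return. Execute one account, drawn uniformly at random.
\STATE \textbf{Roll back.} At the first time $\tau_2$ when some $w_j\ge b_j$, stop all accounts before any new stake. Follow the expert up to step $\tau=\tau_2+q$.
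\STATE \textbf{Hand over.} Draw $\xi$ uniformly from $[0,1]$, and let $U_t=\sum_{\tau<k\le t}(g_k-\delta)$. At each step $t>\tau$, copy $H$ if $\xi\le\theta_t:=\phi(U_{t-1})$, and copy the expert otherwise.
\end{algorithmic}
\end{algorithm}

The balances, the times $\tau_1,\tau_2,\tau$ and the weights $\theta_t$ depend on the inputs only, and not on the coins. The next guarantee, proved in Appendix~\ref{app:path}, needs no stochastic assumption.

\begin{proposition}\label{prop:path}
For every $H$, \erb is $(\lambda,B)$-robust and its gain is always at least $-\sigma$. On every instance,
\[
\gain_T(\erb)\ge\gain_T(H)-\gain_{\tau\wedge T}(H)-\delta T-u^*-1 .
\]
\end{proposition}

\textbf{Training.} The design separates two learning tasks. The policy $H$ should minimize the ordinary average cost, and the bets should maximize the expected \emph{logarithm} of the return. Neither objective involves $\lambda$ or $B$, so nothing has to be retrained when the guarantee changes. Part (iii) of Theorem~\ref{thm:main} takes $H$ optimal for $P$ and $T$. Part (ii) learns $H$ online, so its bound depends only on the law seen at test time.

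\section{Application to Energy Scheduling}

In the application of \cite{erl}, production $x_t$ tracks a net demand $y_t$. We scale both to $[0,1]$. A step costs $\alpha|x_t-y_t|+|x_t-x_{t-1}|$ with $0<\alpha<2$, and the expert \robust plays $y_t$.

To meet Assumption~\ref{as:pin}, we let the adversary also use the slope $2$ in place of $\alpha$, so that $M=K=3$. This does not change the price. Indeed, repeating $y_t$ for $\lceil1/\alpha\rceil$ steps costs the expert nothing and costs the agent at least $|x_t-y_t|$. Hence an algorithm that is robust for slope $\alpha$ can afford to follow the expert from the first input of slope $2$ onward.

\subsection{The Rate $\Gamma$}

Put $a=\alpha/2$. Let $\kl(p)=p\ln\frac pa+(1-p)\ln\frac{1-p}{1-a}$ for $p>a$, and $\kl(p)=0$ otherwise.

\begin{theorem}\label{thm:energy}
Let $(y_t)$ be stationary and ergodic with $y_1\ne y_0$ almost surely. Let $p$ be the conditional probability, given $(y_t)_{t\le0}$, that $y_1-y_0$ and $y_0-y_{-1}$ have opposite signs. Then $\Gamma=\E\,\kl(p)$. In particular, for i.i.d.\ demands with any atomless law,
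\[
\Gamma=\frac23\ln\frac2\alpha-\frac12+\frac\alpha6+\frac{\alpha^2}{24}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:energy}. The optimal bet lags slightly behind the demand. A lag of size $e$ costs $\alpha e$, and it saves $2e$ if the demand reverses.

For example, let the demands be i.i.d.\ uniform and let $\alpha\le1$. The expert pays $1/3$ per step on average. Any algorithm pays at least $\alpha|x_{t-1}-y_t|$, whose mean is at least $\alpha/4$, and staying at $1/2$ attains this. Hence
\begin{equation}\label{eq:uniform}
\Delta=1/3-\alpha/4,\qquad\Delta_n\ge\Delta n-1 .
\end{equation}
At the value $\alpha=0.2$ used in \cite{erl}, the long-horizon price is asymptotic to $(\Delta/\Gamma)\ln(1/\sigma)\approx0.265\ln(1/\sigma)$.

\subsection{The Limit of Projection}

\erl computes $\tilde x_t=h(x_{t-1},y_t)$ and plays the point $x\in[0,1]$ nearest to $\tilde x_t$ that satisfies
\begin{multline}\label{eq:erl}
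\cost_{t-1}(\erl)+\alpha|x-y_t|+|x-x_{t-1}|+|x-y_t|\\
\le\lambda\,\cost_t(\pi)+B .
\end{multline}

\begin{theorem}\label{thm:erl}
Let the demands be i.i.d.\ uniform and let $\alpha\le1$. For every $\Lambda$ there are $c,\chi,\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$, all $T$, and every $h$ that is $\Lambda$-Lipschitz in each argument,
\[
\loss_T(\erl)\ge c\min\{T,\sigma^{-\chi}\}-5 .
\]
If $\lambda=1$, then $\loss_T(\erl)\ge cT-5$.
\end{theorem}

The proof is in Appendix~\ref{app:erl}. The model $h$ may depend on $\lambda$, $B$ and $T$, so the theorem covers end-to-end training. The obstacle is that an active projection stakes the entire slack, and one unfavorable input then erases it.

\section{Conclusion}

We have shown that the average price of a tight guarantee against an expert is set by the time needed to refute the expert. This gives matching bounds for all stationary ergodic inputs, identifies log-return as the right training objective, and yields an exponential improvement over projection. Our formula is asymptotic in the slack, and the universal form of \erb is not computationally efficient. Sharp bounds for moderate slack and efficient universal algorithms remain open.

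\appendix

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Let $A^{[s]}$ play as $A$ up to step $s$ and follow the expert afterwards. The first lemma is an abstract form of the reservation argument of \cite{erl}.

\begin{lemma}\label{lem:roll}
For every instance $z$ of length $t\ge s$, there is an instance $\hat z$ of the same length, equal to $z$ up to step $s$, with $\gain_t(A^{[s]};z)\ge\gain_t(A;\hat z)$.
\end{lemma}

\begin{IEEEproof}
Replace $z_k$ by its pinning input for each $k>s$. This preserves the expert's actions, and hence the gain of $A^{[s]}$. On $\hat z$, passing from $A$ to $A^{[s]}$ lowers the hitting costs by at least $\ell\sum_{k>s}\rho(x_k,\pi(z_k))$. It raises the memory costs by at most the same amount.
\end{IEEEproof}

\textbf{Combining bets.} A finite convex combination of returns of $n$-bets is the return of an $n$-bet: choose one bet at random and stake a common small $w$ on it. Given an $n$-bet and an $m$-bet with returns $R$ and $R'$, we can also stake $w$ on the first and then $wR$ on the second. Returns are bounded, so this is possible for small $w$. The result is an $(n+m)$-bet with $b=w$ and return $R\,R'^{(n)}$. Following the expert has return $1$. Hence $\gamma_n\ge0$ and $\gamma_{n+m}\ge\gamma_n+\gamma_m$, so $\gamma_n/n\to\sup_n\gamma_n/n$.

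\textbf{The library.} Let $\Omega_m$ be the compact metric space of instances of length $0,\dots,m$. We regard $\gain(A)$ as a function on $\Omega_m$. Call $A$ \emph{regular} if, for each $t$, the law of $x_{1:t}$ depends weakly continuously on the inputs. Regular algorithms have continuous gains. They are closed under finite mixtures and under $A\mapsto A^{[s]}$.

\begin{lemma}\label{lem:dense}
For any law $Q$ on $\Omega_m$, the supremum of $\int\gain(A)\,dQ$ is unchanged if $A$ must be regular.
\end{lemma}

\begin{IEEEproof}
By fixing its coins we may take $A$ deterministic. Rounding its actions to a fine finite net changes its costs uniformly little. The point mass at the rounded $x_t$ is a Borel map from the inputs to the simplex over the net. Approximate it in $L^1(Q_t)$ by a continuous map into that simplex. Draw the actions independently from these maps, and follow the expert after step $m$. This algorithm is regular, and it agrees with the rounded one except with arbitrarily small probability.
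\end{IEEEproof}

For each $m$, consider the regular algorithms that follow the expert after step $m-q$. Since $C(\Omega_m)$ is separable, we can choose countably many of them whose gains are uniformly dense among all such gains. Pair each chosen $A$ with every rational $b>-\min_{\Omega_m}\gain(A)$. These bets form the library. Their returns are bounded away from zero.

By Lemma~\ref{lem:dense} and splicing, library $m$-bets have expected gains with supremum at least $\Delta_{m-q}-K$. This proves the claim about $\Delta$.

\textbf{Proof that $\gamma_n\le D_n$.} Let $Q\in\Q$ and let $(A,b)$ be an $n$-bet. The function $1+\gain(A)/b$ is nonnegative and has $Q$-mean at most $1$. It equals $R$ on instances of length at least $n$. Thus $\int R\,dQ_n\le1$, and Jensen's inequality gives $\E\ln R\le\KL(P_n\|Q_n)$.

\textbf{Proof that $D_n\le\gamma_{n+q}$.} Let $W$ range over positive continuous functions of $z_{1-q:n}$. Extend $W$ to $\overline W$ on $\Omega=\Omega_{n+q}$, with value $0$ on instances shorter than $n$. Let $\psi$ range over the convex cone of functions $c\cdot\gain(A)$ with $c>0$ and $A$ regular. For a law $Q$ on $\Omega$, put
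\[
F(Q;W,\psi)=\E\ln W+1+\int(\psi-\overline W)\,dQ .
\]
The Donsker--Varadhan formula, with the scale of $W$ optimized, reads
\[
\KL(P_n\|Q_n)=\sup_W\Big\{\E\ln W+1-\int W\,dQ_n\Big\}.
\]
By Lemma~\ref{lem:dense}, $\sup_\psi\int\psi\,dQ$ is $0$ if $Q\in\Q$ and $\infty$ otherwise. Hence $D_n\le\min_Q\sup_{W,\psi}F$.

The laws on $\Omega$ form a weakly compact convex set. The function $F$ is continuous and affine in $Q$, and concave in $(W,\psi)$. Under these conditions Fan's minimax theorem \cite{fan} allows us to exchange the minimum and the supremum. Therefore
\[
D_n\le\sup_{W,\psi}\{\E\ln W+1-\nu\},\qquad\nu=\max_\Omega(\overline W-\psi).
\]
Instances of length $0$ show that $\nu\ge0$. Fix $W$, $\psi=c\cdot\gain(A)$ and any $\nu'>\nu$. We have $c\cdot\gain(A)\ge\overline W-\nu$ on $\Omega$. By Lemma~\ref{lem:roll}, the same holds for $A^{[n]}$. So $(A^{[n]},\nu'/c)$ is an $(n+q)$-bet with return $R\ge W/\nu'$, and
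\[
\E\ln W+1-\nu'\le\E\ln R+\ln\nu'+1-\nu'\le\E\ln R .
\]
This bet is regular, and its minimum gain exceeds $-\nu'/c$. Its return is therefore a uniform limit of library returns. Letting $\nu'\downarrow\nu$ proves $D_n\le\gamma_{n+q}$, even when the supremum is restricted to the library. Both formulas for $\Gamma$ follow.

\textbf{Positivity.} If $\Delta>0$, some bet has $\E R>1$. Then $\E\ln(1-\theta+\theta R)>0$ for small $\theta>0$, so $\Gamma>0$. Conversely, a bet with $\E\ln R>0$ has positive expected gain, and repeating it shows that $\Delta>0$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}

For a library $n$-bet with return $R$, define
\begin{equation}\label{eq:Y}
Y_t=\frac1n\sum_{k=1}^t\ln R^{(k-n)},\qquad\mu=\frac{\E\ln R}{n}.
\end{equation}
The process $Y_t$ depends on the inputs up to step $t$ and has bounded increments. By the ergodic theorem, $Y_t/t\to\mu$ almost surely and in $L^1$.

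We may assume $0<\Gamma<\infty$, since otherwise the bound is trivial. The main step is that no bet beats the rate $\Gamma$ with nonvanishing probability.

\begin{lemma}\label{lem:strong}
For $\kappa>0$, let $\beta_m$ be the supremum of $P(\ln R'\ge(\Gamma+\kappa)m)$ over returns $R'$ of $m$-bets. Then $\beta_m\to0$.
\end{lemma}

\begin{IEEEproof}
Fix $\zeta>0$ and a library $n$-bet with $\mu\ge\Gamma-\zeta$. For each offset $i<n$, concatenate the copies that start after steps $i,i+n,\dots$ and end by step $m$. This gives $n$ different $m$-bets whose log-returns have average $Y_m-O(1)$.

Mix these $n$ bets and an arbitrary $m$-bet with return $R'$, using equal weights. The log-return of the mixture is at least $\max\{\ln R',Y_m\}-O(1)$, where the constant does not depend on $m$ or $R'$. Hence
\[
m\Gamma\ge\gamma_m\ge\E Y_m+\E(\ln R'-Y_m)_+-O(1).
\]
It follows that $\limsup_m\sup_{R'}\E(m^{-1}\ln R'-\mu)_+\le\zeta$. Since $\mu\le\Gamma$, Markov's inequality gives $\limsup_m\beta_m\le\zeta/\kappa$. Let $\zeta\to0$.
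\end{IEEEproof}

Let $A$ be $(\lambda,B)$-robust. Put
\[
n=\min\{T,\lfloor L/(\Gamma+2\kappa)\rfloor\},\qquad b=\sigma(1+(n+q)M).
\]
Robustness gives $\gain_t(A)\ge-b$ for $t\le n+q$. By Lemma~\ref{lem:roll}, $(A^{[n]},b)$ is an $(n+q)$-bet. By splicing, its final gain is at least $\gain_n(A)-K$. So on the event $\gain_n(A)\ge K+1$, its log-return is at least
\[
\ln(1/b)=L-O(\ln L)\ge(\Gamma+\kappa)(n+q)
\]
for large $L$. Thus $\E\,\gain_n(A)\le K+1+nM\beta_{n+q}$. By \eqref{eq:splice},
\[
\loss_T(A)\ge\Delta_n-nM\beta_{n+q}-2K-1\ge(\Delta-\kappa)n-C_\kappa ,
\]
where $C_\kappa$ does not depend on $A$, $T$ or $\sigma$. Since $n\le L/\Gamma$ and $\kappa$ is arbitrary, part (i) follows.

\subsection{Proof of Proposition~\ref{prop:path}}\label{app:path}

Between two copies of its bet, account $j$ has gain $w_j-\sigma$. During a copy it loses at most $w_j$. By Lemma~\ref{lem:roll}, this remains true if the copy is interrupted at $\tau_2$. So every account has gain at least $-\sigma$ up to step $\tau$. The account that triggers $\tau_2$ is between copies and keeps a gain of at least $b_j-\sigma$. Averaging over the accounts gives
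\begin{equation}\label{eq:seed}
\gain_\tau(\erb)\ge-\sigma+b_j/J\ge-\sigma+1/L .
\end{equation}

In the last stage, the agent changes algorithm at step $\tau+1$ with probability $\bar\theta$. It changes between steps $k$ and $k+1$ with probability $|\theta_{k+1}-\theta_k|$. By splicing, for $t>\tau$,
\begin{multline}\label{eq:hand}
\gain_t(\erb)-\gain_\tau(\erb)\\
\ge\sum_{\tau<k\le t}\theta_kg_k-K\bar\theta-K\sum_{\tau<k<t}|\theta_{k+1}-\theta_k| .
\end{multline}
Let $\Phi(u)=\int_{-\infty}^u\phi$. Then $\Phi(0)=\bar\theta/\eta$ and $\Phi(u)\ge(u-u^*)_+$. The function $\ln\phi$ is $\eta$-Lipschitz, $|U_k-U_{k-1}|\le2M$, and $2\eta M\le1$. Hence $|\phi(u)-\theta_k|\le4\eta M\theta_k$ for all $u$ between $U_{k-1}$ and $U_k$. By the choice of $\eta$,
\begin{multline*}
\Phi(U_k)-\Phi(U_{k-1})+K|\theta_{k+1}-\theta_k|\\
\le\theta_k\big(g_k-\delta+8\eta M^2+4\eta MK\big)=\theta_kg_k .
\end{multline*}
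The right side of \eqref{eq:hand} is thus at least $\Phi(U_t)-\bar\theta(K+1/\eta)\ge\Phi(U_t)-1/L$. With \eqref{eq:seed}, we obtain
\[
\gain_t(\erb)\ge-\sigma+(U_t-u^*)_+\qquad(t>\tau).
\]
This proves both lower bounds on the gain. Finally, the gain is $0$ up to $\tau_1$, and from then on $\sigma\le B+(\lambda-1)\cost_t(\pi)$. So \erb is robust.

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:upper}

If $\Delta=0$, then \eqref{eq:delta} and Proposition~\ref{prop:path} give $\loss_T(\erb)\le K+1$. So assume $\Delta>0$. Fix a library $n$-bet with $\mu>0$ in \eqref{eq:Y}. It suffices to prove the upper bounds with $\mu$ in place of $\Gamma$, because the supremum of such $\mu$ is $\Gamma$.

\textbf{Duration of compounding.} Let $\bar\tau$ be the first time at which $\cost_t(\pi)\ge1$. Then $\tau_1\le\bar\tau$. Also $\bar\tau<\infty$ almost surely, since the expert's mean cost per step is at least $\Delta$.

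For large $L$, all $n$ offsets of the fixed bet are among the first $J$ accounts. At a step $\tau_1\le t<\tau_2$, the average of their log-balances is $-L+Y_t-Y_{\tau_1}+O(1)$, and it is less than $\ln b$. Since $Y$ has bounded increments, there is a constant $C$ with
\begin{equation}\label{eq:dur}
Y_t\le L+C(1+\bar\tau)\qquad\text{for all }t\le\tau_2 .
\end{equation}
Therefore $\limsup_{\sigma\to0}\tau/L\le1/\mu$ almost surely, and
\begin{equation}\label{eq:tau}
\E(\tau\wedge T)\le\min\{T,L/\mu\}+o(1)(T+L).
\end{equation}

\textbf{Part (ii).} For each account $j$, let $H_j$ run consecutive copies of $A_j$, starting after step $i_j$. Averaging over the offsets of a library $m$-bet $(A,b)$ and applying the ergodic theorem shows that, almost surely, the best offset at time $t$ has gain at least $t\,\E\,\gain_m(A)/m-o(t)$.

We combine the $H_j$ by exponential weights. With $N$ algorithms and learning rate $\vartheta/M$, where $\vartheta\le1$, this method has regret $O(M(\vartheta^{-1}\ln N+\vartheta t))$ over its first $t$ steps. Its choices can be coupled to change with probability $O(\vartheta)$ per step \cite{geulen}. Let $H$ restart the method on each interval $[2^k,2^{k+1})$, using $H_1,\dots,H_{k+1}$ and $\vartheta=2^{-k/2}$. This policy depends on neither $P$ nor $T$. By splicing, $\gain_t(H)\ge\gain_t(H_j)-o(t)$ for every fixed $j$ and every input.

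Proposition~\ref{prop:dual} now gives $\liminf_t\gain_t(H)/t\ge\Delta$ almost surely. This ratio is bounded, and its mean is at most $\Delta+K/t$. So it converges to $\Delta$ in $L^1$. Applying this at a fixed number of equally spaced times in $[0,T]$, and using $|g_t|\le M$ between them, we get
\[
\E\max_{t\le T}|\gain_t(H)-\Delta t|\le\zeta T+C_\zeta\quad\text{for every }\zeta>0.
\]
By Proposition~\ref{prop:path} and \eqref{eq:delta},
\[
\loss_T(\erb)\le\Delta\,\E(\tau\wedge T)+(2\zeta+\delta)T+u^*+2C_\zeta+K+1 .
\]
Since $\delta\to0$ and $u^*=o(L)$, part (ii) follows from \eqref{eq:tau}.

\textbf{Part (iii).} All constants below are independent of $T$ and $\sigma$. Call a process $X_t$ \emph{steady with rate $v$} if $X_t-vt$ is within a constant of a martingale that starts at $0$ and has bounded increments.

Let $\psi_k$ be a fixed bounded function of a fixed-length window of inputs ending at $k$. Its partial sums are steady with rate $\E\psi_0$. Indeed, adding $\sum_{k>t}(\E[\psi_k\mid z_{\le t}]-\E\psi_0)$ to the centered sum gives a martingale, and uniform ergodicity makes this series uniformly bounded. In particular, $Y_t$ and $\cost_t(\pi)$ are steady. Optional stopping gives $\E\bar\tau<\infty$. Applied to \eqref{eq:dur} at $t\wedge\tau_2$ with $t\to\infty$, it then gives
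\begin{equation}\label{eq:etau}
\E\tau\le L/\mu+O(1).
\end{equation}

Let $\Pi$ be the transition kernel. Let $v_k(z,u)$ be the optimal expected cost of $k$ further steps, given the current input $z$ and the last $q$ actions $u$. The dynamic program minimizes continuous functions over the compact set $\X$, so it has a measurable optimal policy $H$ for horizon $T$.

Changing $u$ changes $v_k$ by at most $K$. Fix $u^\circ$ and write $v_k^\circ=v_k(\cdot,u^\circ)$. Then
\begin{equation}\label{eq:dp}
|v_{i+k}(z,u)-v_i(z,u)-\Pi^iv^\circ_k(z)|\le K .
\end{equation}
Taking $i=m$ from the definition of uniform ergodicity gives
$\operatorname{osc}v^\circ_{m+k}\le mM+2K+\varrho\operatorname{osc}v^\circ_k$.
So these oscillations are bounded, and $v_k=V_k+O(1)$ uniformly. By \eqref{eq:dp}, $V_{i+k}=V_i+V_k+O(1)$. Fekete's lemma, in both directions, gives $V_k=c^*k+O(1)$ for some $c^*$. The cost paid by $H$ plus its optimal remaining cost is a martingale. Hence $\cost_t(H)$ is steady with rate $c^*$ for $t\le T$, and $\gain_t(H)$ is steady with rate $\Delta$.

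Let $N$ count the steps $\tau<t\le T$ with $\theta_t<1$. At each such step $U_{t-1}<u^*$. For large $L$ we have $\delta\le\Delta/2$. So, conditionally on the past at $\tau$, $U_{\tau+k}$ is at least $k\Delta/2-O(1)$ plus a martingale with bounded increments. Azuma's inequality gives $\E N=O(u^*+1)$.

In \eqref{eq:hand} with $t=T$, the first sum is at least $\sum g_k-MN$, and the second is at most $2N$. Since $H$ is optimal,
\begin{align*}
\loss_T(\erb)&\le\E\,\gain_{\tau\wedge T}(H)+(M+2K)\E N+K+1\\
&\le\Delta\,\E(\tau\wedge T)+O(u^*+1),
\end{align*}
where the second line uses optional stopping. By \eqref{eq:etau}, this is at most $\Delta\min\{T,L/\mu\}+o(L)$. Together with part (i), this proves part (iii).

\subsection{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

Let $s_t=\operatorname{sign}(y_t-y_{t-1})$, $r_t=\mathbf 1\{s_{t+1}=-s_t\}$ and $p_t=P(r_t=1\mid y_{0:t})$. We show that
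\begin{equation}\label{eq:gn}
\gamma_n=\sum_{t=1}^{n-1}\E\,\kl(p_t).
\end{equation}

\textbf{Upper bound.} By convexity it suffices to consider a deterministic $n$-bet $(A,b)$. Put $e_t=x_t-y_t$, so that $e_0=e_n=0$, and put $w_t=b+\sum_{1\le k<t}(2r_k-\alpha)|e_k|$. We have
\begin{equation}\label{eq:lin}
|x_k-x_{k-1}|\ge|y_k-y_{k-1}|+s_k(e_k-e_{k-1}).
\end{equation}
Sum by parts and use $(s_{k+1}-s_k)e_k\le2r_k|e_k|$. Almost surely,
\begin{equation}\label{eq:wealth}
b+\gain_t(A)\le w_t-\alpha|e_t|+|e_t| .
\end{equation}
In particular $R\le w_n/b$. For $t<n$, the adversary can repeat $y_t$ with slope $2$, so $\gain_t(A)-|e_t|\ge-b$. By \eqref{eq:wealth}, $\alpha|e_t|=u_tw_t$ for some $u_t\in[0,1]$ determined by $y_{0:t}$. Then
\[
w_{t+1}=w_t\,(1-u_t+u_tr_t/a).
\]
Given $y_{0:t}$, the expected logarithm of the last factor is maximized at $u_t^\circ=(p_t-a)_+/(1-a)$, with value $\kl(p_t)$. This proves the upper bound in \eqref{eq:gn}.

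\textbf{Lower bound.} Fix $\zeta\in(0,1)$. For $t<n$, take $u_t=(1-\zeta)u_t^\circ$ and $e_t=-s_tu_tw_t/\alpha$, and take $e_n=0$. Then $|e_t|\le Cb$, where $C=a^{-n}/\alpha$. Abort, and follow the expert from then on, at the first input that has slope $2$ or has $|y_t-y_{t-1}|<2Cb$.

Before an abort, $x_t$ lies between $y_{t-1}$ and $y_t$, and $s_t(x_t-x_{t-1})\ge0$. So \eqref{eq:lin} and \eqref{eq:wealth} are equalities. Aborting at step $t+1$ loses at most $|e_t|$, which leaves $b+\gain\ge(1-u_t)w_t\ge\zeta^nb$. We thus have an $n$-bet with $R\ge\zeta^n$ always, and with $R=w_n/b$ unless it aborts. The probability of an abort tends to $0$ with $b$. Each factor of $w_n/b$ is at least $1-\zeta$ times the optimal factor. Letting $b\to0$ and then $\zeta\to0$ proves \eqref{eq:gn}.

By stationarity and martingale convergence, $\E\,\kl(p_t)\to\E\,\kl(p)$. Hence $\Gamma=\E\,\kl(p)$.

\textbf{Independent demands.} Let $F$ be their continuous distribution function. Then $p=F(y_0)$ after a rise and $p=1-F(y_0)$ after a fall. So $p$ has density $2u$ on $[0,1]$. Using $\kl(u)=\int_a^u\frac{u-v}{v(1-v)}\,dv$ for $u>a$, we obtain
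\[
\Gamma=\int_a^1\frac{\int_v^12u(u-v)\,du}{v(1-v)}\,dv=\int_a^1\frac{(1-v)(2+v)}{3v}\,dv ,
\]
which equals the stated expression.

\subsection{Proof of Theorem~\ref{thm:erl}}\label{app:erl}

Clipping $h$ to $[0,1]$ does not change the actions, so assume that it takes values there. The solutions of \eqref{eq:erl} form an interval containing $y_t$ \cite{erl}. Hence $x_t$ lies between $y_t$ and $\tilde x_t$. With $e_t=x_t-y_t$, the triangle inequality gives $\gain_n(\erl)\le2\sum_{t\le n}|e_t|$.

If $|h(x,y)-y|\le\Delta/4$ everywhere, then \eqref{eq:uniform} gives $\loss_T(\erl)\ge\Delta T/2-1$, and we are done. Otherwise, by symmetry, assume that $h(x^\circ,y^\circ)-y^\circ>\Delta/4$ at some point. Put $\epsilon=\Delta/(32(\Lambda+1))$. Then $h(x,y)-y>\Delta/8>\epsilon$ whenever $|x-x^\circ|\le2\epsilon$ and $|y-y^\circ|\le2\epsilon$.

\textbf{Growth of the slack.} Let $m_t$ and $w_t$ be the slack in \eqref{eq:erl} at $x=x_t$ and at $x=y_t$, respectively. Then $w_1\le2\sigma$ and
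\begin{gather}
0\le m_t\le w_t-\alpha|e_t|,\notag\\
w_{t+1}=m_t+|e_t|+\lambda|y_{t+1}-y_t|-|y_{t+1}-x_t| .\label{eq:slack}
\end{gather}
Hence $w_{t+1}\le w_t/a+\lambda-1$. Since $a\le1/2$, it follows that $w_t\le2\sigma$ implies $w_{t+i}\le3\sigma a^{-i}$.

Let $\tau$ be the first step with $w_\tau>\alpha\epsilon$. Then $|e_t|\le\epsilon$ for $t<\tau$. Let $k$ be the largest integer with $3\sigma a^{-k}\le\alpha\epsilon$. Then $k=L/\ln(1/a)-O(1)$ and $\tau\ge k+2$.

\textbf{Resets.} Choose intervals $I_1\subset[0,1]$ and $I_2\subset[\epsilon,1]$ of length $\epsilon$, lying within $\epsilon$ of $x^\circ$ and within $2\epsilon$ of $y^\circ$, respectively. Call $t\ge2$ a \emph{reset} if $y_{t-2}\in I_1$, $y_{t-1}\in I_2$ and $y_t\le\epsilon$. This event has probability $\epsilon^3$, and such events three or more steps apart are independent.

Suppose that $t\le\tau$ is a reset. Then $|x_{t-2}-x^\circ|\le2\epsilon$, so $\tilde x_{t-1}-y_{t-1}>\epsilon\ge e_{t-1}\ge0$. The projection is therefore active, and $m_{t-1}=0$. Since $y_t\le y_{t-1}\le x_{t-1}$, equation \eqref{eq:slack} gives
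\[
w_t=(\lambda-1)|y_t-y_{t-1}|\le\sigma .
\]
Thus $\tau=t$ requires that none of $t-k,\dots,t$ be a reset. Consequently,
\[
P(\tau=t)\le(1-\epsilon^3)^{k/3}\le C\sigma^\chi
\]
for constants $C,\chi>0$ that depend only on $\alpha$ and $\Lambda$.

The gain of one step is at most $1$, so $\E\,\gain_n(\erl)\le2\epsilon n+Cn^2\sigma^\chi$. This is at most $\Delta n/2$ when $n\le\Delta\sigma^{-\chi}/(4C)$. Take the largest such $n\le T$. By \eqref{eq:splice} and \eqref{eq:uniform}, $\loss_T(\erl)\ge\Delta n/2-4$, which proves the first claim.

If $\lambda=1$, a reset at a step $t\le\tau$ makes the slack zero forever. So $\tau<\infty$ requires that none of $2,\dots,k+2$ be a reset, which has probability at most $C\sigma^\chi$. For small $\sigma$ we then have $\E\,\gain_T(\erl)\le(2\epsilon+C\sigma^\chi)T\le\Delta T/2$ for every $T$. This proves the second claim.

\end{document}
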